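# The Least Local Power of Score, Likelihood Ratio and Wald Tests for Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Wellner (2005) studied likelihood ratio, score and Wald tests of $F(t_0)=\theta_0$ with current status data. They conjectured that the limiting power exceeds the level $\alpha$ at each of their contiguous alternatives which moves $F(t_0)$ by a nonzero multiple of $n^{-1/3}$. We disprove this for all three types of test and every $\alpha\in(0,1)$, and we find how much power can be guaranteed. Consider the infimum of the limiting power over those alternatives with a given standardized displacement $s\ne0$. For the Wald test it equals $(|s|-c_\alpha)_+/(|s|+c_\alpha)$, where $c_\alpha^2$ is the critical value. For the likelihood ratio and score tests it is free of $s$ and lies strictly between $0$ and $\alpha$. As $\alpha\to0$ it equals $\exp\{-(3/2+o(1))d_\alpha\}$ and $\exp\{-(2+o(1))t_\alpha\}$ respectively, where $d_\alpha$ and $t_\alpha$ are the critical values. A jump is the least favorable local shape, exactly for the Wald test and on the logarithmic scale for the other two.

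KEYWORDS: biased test, Brownian motion, contiguous alternatives, greatest convex minorant, hazard rate, least favorable alternative, score statistic

## 1 Introduction

In a regular problem the local power of the three classical tests is an increasing function of the displacement of the parameter under test. For a monotone function at a point, the local power depends on the whole shape of the perturbation. We ask how much power the displacement alone guarantees.

**Current Status Data:** Failure times $X_i\sim F$ and inspection times $T_i\sim G$, $i=1,\dots,n$, are independent, with $F$ and $G$ continuous. The data are the pairs $(1\{X_i\le T_i\},T_i)$, and the hypothesis is $H_0:F(t_0)=\theta_0$.

Banerjee and Wellner (2001) found the limits of the likelihood ratio statistic under $H_0$ and under contiguous alternatives; see also Banerjee (2005). Banerjee and Wellner (2005) added three score statistics and a Wald statistic. After their Theorem 4.1 they made two conjectures: that the limit laws under local alternatives are continuous, and that the limiting power is greater than the level whenever the displacement is nonzero. We prove the first, disprove the second, and replace it by sharp lower bounds.

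The closest work since then that we know concerns the estimator. Mallick, Sarkar and Kuchibhotla (2023) showed that general convex drifts arise in limits of isotonic regression along triangular arrays, and they studied continuity and symmetry of the limit laws. Anevski and Hössjer (2002) treated estimation at a jump. Han and Kato (2022) proved anti-concentration bounds for suprema of Brownian motion with Lipschitz drift. We know of no earlier determination of the least power, or resolution of the second conjecture.

Section 2 describes the limit problem. Section 3 treats the likelihood ratio and score tests, and section 4 the Wald test. Section 5 gives conclusions, and section 6 contains the proofs.

## 2 The Three Statistics Under Local Alternatives

The following is in force throughout.

**Assumption A:** Near $t_0$, $F$ and $G$ have continuous densities $f$ and $g$, both positive at $t_0$, and $F(t_0)=\theta_0\in(0,1)$.

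Put
$$\kappa=\Big\{\frac{\theta_0(1-\theta_0)f(t_0)}{2g(t_0)}\Big\}^{1/3},\qquad \sigma=\frac{2\kappa}{f(t_0)}.$$
Write $\mathbb F_n$ and $\mathbb F_n^0$ for the unconstrained and constrained MLEs, and $2\log\lambda_n$ for the likelihood ratio statistic. The first score statistic and the Wald statistic are
$$T_{n,1}=\sum_{i=1}^n\frac{(\mathbb F_n(T_i)-\mathbb F_n^0(T_i))^2}{\theta_0(1-\theta_0)},\qquad W_n=\frac{n^{2/3}(\mathbb F_n(t_0)-\theta_0)^2}{\hat\kappa_n^2},$$
where $\hat\kappa_n$ is consistent under $F$. The score statistics $T_{n,2}$ and $T_{n,3}$ use $\mathbb F_n(T_i)$ and $\mathbb F_n^0(T_i)$ in place of $\theta_0$.

The local alternatives are those of Banerjee and Wellner. They are continuous distribution functions $F_n$ such that, for some $c>0$:

**B(1).** $F_n=F$ outside $(t_0-cn^{-1/3},t_0+cn^{-1/3})$.

**B(2).** $n^{1/3}(F_n-F)(t_0+n^{-1/3}z)$ converges uniformly in $z$ to a function $B(z)$.

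The *drift* of such a sequence is $\mu(t)=2t+B(\sigma t)/\kappa$, and its *displacement* is $s=\mu(0)$. In their notation $\mu(t)=2t+\phi'(t)$ and $s=\phi'(0)$. The drift belongs to
$$\mathcal M_s=\{\mu\text{ continuous and nondecreasing}:\ \mu(0)=s,\ \mu(t)=2t\text{ for large }|t|\}.$$
Every $\mu\in\mathcal M_s$ occurs: take $F_n(t_0+n^{-1/3}z)=F(t_0+n^{-1/3}\sigma\mu(z/\sigma)/2)$.

We also use the larger class $\mathcal M$ of nondecreasing real functions with $\mu(-\infty)<0<\mu(\infty)$. Let $P_\mu$ be the law of
$$X(t)=W(t)+\int_0^t\mu(y)\,dy,$$
where $W$ is two-sided Brownian motion, and let $P_0$ correspond to $\mu(t)=2t$. Let $\hat\mu$ be the slope of the greatest convex minorant (GCM) of $X$. Let $\hat\mu^0$ be obtained from the slopes of the GCMs on the two half-lines, truncated to be nonpositive on the left and nonnegative on the right. Set
$$U=\hat\mu(0),\qquad \mathbb D=\int\{\hat\mu^2-(\hat\mu^0)^2\},\qquad \mathbb T=\int(\hat\mu-\hat\mu^0)^2.$$

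Theorem 4.1 of Banerjee and Wellner (2005) states that, under A, B(1) and B(2), the statistics $W_n$, $2\log\lambda_n$ and $T_{n,j}$ converge in distribution to $U^2$, $\mathbb D$ and $\mathbb T$ under $P_\mu$. Our first result confirms their continuity conjecture.

**Proposition 2.1** *For every $\mu\in\mathcal M$, the laws of $U$, $\mathbb D$ and $\mathbb T$ under $P_\mu$ have no atoms.*

Choose critical values with $P_0(|U|>c_\alpha)=P_0(\mathbb D>d_\alpha)=P_0(\mathbb T>t_\alpha)=\alpha$. By Proposition 2.1 the rejection probabilities converge along each local alternative. Hence the *least limiting powers* at displacement $s$ are
$$\beta_W(s)=\inf_{\mathcal M_s}P_\mu(|U|>c_\alpha),\qquad \beta_D(s)=\inf_{\mathcal M_s}P_\mu(\mathbb D>d_\alpha),\qquad \beta_T(s)=\inf_{\mathcal M_s}P_\mu(\mathbb T>t_\alpha).$$
The second conjecture would make all three at least $\alpha$ for $s\neq0$.

## 3 Least Power of the Likelihood Ratio and Score Tests

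**Theorem 3.1** *Let $0<\alpha<1$.*

*(i) For every $s\ne0$ there is a $\mu\in\mathcal M_s$ with both $P_\mu(\mathbb D>d_\alpha)<\alpha$ and $P_\mu(\mathbb T>t_\alpha)<\alpha$. For some $s>0$ it can be realized with $F_n\ge F$ everywhere.*

*(ii) For every $s\neq0$,*
$$\beta_D(s)=\beta_D\equiv\inf_{\mathcal M}P_\mu(\mathbb D>d_\alpha),\qquad \beta_T(s)=\beta_T\equiv\inf_{\mathcal M}P_\mu(\mathbb T>t_\alpha),$$
*and both constants lie in $(0,\alpha)$.*

Independence of $s$ comes from scale invariance, the property that makes the statistics pivotal. The substance of the theorem is that the infimum is positive and strictly below $\alpha$ at every level. The next theorem gives its size.

**Theorem 3.2** *As $x\to\infty$,*
$$\log\inf_{\mu\in\mathcal M}P_\mu(\mathbb D>x)\sim-\tfrac32x,\qquad \log\inf_{\mu\in\mathcal M}P_\mu(\mathbb T>x)\sim-2x.$$
*Both rates are attained by the jump $\mu(t)=\operatorname{sign}(t)$.*

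**Corollary 3.1** *As $\alpha\to0$,*
$$\beta_D=e^{-(3/2+o(1))d_\alpha}\le\alpha^{4/3-o(1)},\qquad \beta_T=e^{-(2+o(1))t_\alpha}\le\alpha^{16/9-o(1)}.$$

Thus at small levels the power can be a vanishing fraction of the level, however large the displacement.

## 4 Least Power of the Wald Test

Here there is an exact answer at every level. It rests on an inequality for the slope of the GCM that holds for all drifts in $\mathcal M$.

**Theorem 4.1** *Let $\mu\in\mathcal M$ and $s=\mu(0+)$. Then $P_\mu(U>a)/(s-a)$ is nondecreasing in $a\in(\mu(-\infty),s)$. In other words, the hazard rate of $U$ at $a$ is at most $1/(s-a)$. Equality holds when $\mu$ is constant on each half-line, and then $U$ is uniform between the two constants.*

**Theorem 4.2** *For all $0<\alpha<1$ and all real $s$,*
$$\beta_W(s)=\frac{(|s|-c_\alpha)_+}{|s|+c_\alpha}.$$
*The limiting power of the Wald test exceeds $\alpha$ throughout $\mathcal M_s$ if and only if $|s|\ge c_\alpha(1+\alpha)/(1-\alpha)$.*

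For $\alpha=.05$ we have $c_\alpha=1.996$, so the conjecture for the Wald test becomes true at $|s|\approx2.21$. At any level, a power of $.5$ is guaranteed from $|s|=3c_\alpha$ on, and a power of $.8$ from $|s|=9c_\alpha$ on.

## 5 Conclusions

Within the class B(1)–B(2) we have found the following.

(i) All five tests are locally asymptotically biased at every level.

(ii) The Wald test is not dominated. By Theorems 3.1 and 4.2, there are contiguous alternatives at which its limiting power is as near to one as we like, while the other four tests have limiting power below $\alpha$. This comes at a price: the uniform law in Theorem 4.1 shows that the Wald test also rejects steep local *null* sequences with probability near one.

(iii) A jump is least favorable for the Wald test at each level, and for the other tests on the logarithmic scale as $\alpha\to0$.

We do not determine $\beta_D$ and $\beta_T$ at a fixed level. Nor do we claim bias at the triangular alternatives simulated by Banerjee and Wellner (2005).

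## 6 Proofs

We write $S$ for either $\mathbb D$ or $\mathbb T$, $\Phi$ for the normal distribution function, and $\|\cdot\|$ for the $L_2(\mathbb R)$ norm. Four standard facts are used.

- *Reflection.* Replacing $X(t)$ by $X(-t)$ changes the drift to $-\mu(-t)$ and $U$ to $-U$. It preserves $S$.
- *Scaling.* Replacing $X(t)$ by $\lambda^{-1}X(\lambda^2t)$ changes the drift to $\lambda\mu(\lambda^2t)$. It preserves $S$ and the distances between drifts.
- *Suprema.* For $b>0$, $\sup_{t\ge0}\{W(t)-bt\}$ is exponential with rate $2b$.
- *Shifts.* If $\|\nu-\mu\|<\infty$, then $P_\nu$ and $P_\mu$ are equivalent. The Cameron–Martin formula and the Neyman–Pearson lemma give, for every event $A$,
$$\Phi^{-1}(P_\mu(A))\ge\Phi^{-1}(P_\nu(A))-\|\nu-\mu\|.\tag{6.1}$$

In particular, almost sure statements extend to the non-monotone drifts used below.

For $a\in J=(\mu(-\infty),\mu(\infty))$ define
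$$L(a)=\sup_{t\le0}\{at-X(t)\},\qquad R(a)=\sup_{t\ge0}\{at-X(t)\}.$$
The processes $L$ and $R$ are independent. For $v\ge0$ in $J$ put
$$D(v)=2\int_0^v\{L(a)-R(a)\}\,da,\qquad T(v)=2\int_0^v\{L(a)-L(v)+R(a)-R(0)\}\,da.$$
The first lemma is a form of the switching relation of Groeneboom (1985, 1989).

**Lemma 6.1** *Let $\mu\in\mathcal M$. Almost surely $L$ and $R$ are finite and convex on $J$, $L$ is strictly decreasing, $R$ is strictly increasing, and $U$ is the unique root of $L=R$. If $U\ge0$, then $\mathbb D=D(U)$ and $\mathbb T=T(U)$. The case $U<0$ follows by reflection.*

**Proof.** The suprema are attained since $W(t)=o(|t|)$. They are never attained at $0$, because of the oscillation of $W$ there. This gives the strict monotonicity. Since $W$ is unbounded in both directions, $R$ tends to infinity at the right end of $J$ and $L$ at the left end. So there is a unique root. At the root, a line of that slope supports $X$ on both sides of $0$, so the root is $U$.

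For almost every $a$ the two maximizers are $L'(a)<0$ and $R'(a)>0$. The set $\{\hat\mu>a\}$ is a half-line that starts at $L'(a)$ if $a<U$ and at $R'(a)$ if $a>U$. The same holds for $\hat\mu^0$, with $0$ in place of $U$. For $U\ge0$ it follows that
$$\mathbb D=\int_0^U2a\{R'(a)-L'(a)\}\,da,\qquad \mathbb T=\int_0^U\{-2aL'(a)+2(U-a)R'(a)\}\,da.$$
Now integrate by parts. □

Note that $T$ is increasing, and that $\mathbb D\ge D(v)$ for every $v\ge0$ in $J$.

**Lemma 6.2** *Let $\mu_k\to\mu$ almost everywhere, all in $\mathcal M$, and use the same $W$ for each drift. Then almost surely $(L_k,R_k)\to(L,R)$ locally uniformly on $J$, and $(U_k,\mathbb D_k,\mathbb T_k)\to(U,\mathbb D,\mathbb T)$.*

**Proof.** By monotonicity the paths converge locally uniformly. Given a compact $I\subset J$, there are $\delta,t_1>0$ such that, for large $k$, $\mu_k\ge\max I+\delta$ on $(t_1,\infty)$ and $\mu_k\le\min I-\delta$ on $(-\infty,-t_1)$. So the maximizers for $a\in I$ stay bounded. This gives the first claim, and Lemma 6.1 gives the second. □

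**Proof of Proposition 2.1.** Compute the statistics from the restriction of $X$ to $[-K,K]$. Lemma 6.1 then holds with $J=\mathbb R$. Adding $\theta t$ to the path replaces $L(a),R(a),U$ by $L(a-\theta),R(a-\theta),U+\theta$. For $\theta>-U$ the new values of $\mathbb D$ and $\mathbb T$ are
$$2\int_{-\theta}^U(L-R)\,da\qquad\text{and}\qquad2\int_{-\theta}^U\{L(a)-L(U)+R(a)-R(-\theta)\}\,da.$$
Both are strictly increasing in $\theta$. By reflection they are strictly decreasing for $\theta<-U$.

Thus each statistic takes a given value for at most two $\theta$. By Fubini's theorem that value has probability zero for almost every $\theta$. The laws on $[-K,K]$ are equivalent, so it has probability zero for $\theta=0$. Finally, the restricted and unrestricted statistics almost surely agree for all large $K$. □

By Lemma 6.2 and Proposition 2.1, *the three powers are continuous under almost everywhere convergence in $\mathcal M$.* Piecewise linear interpolation shows that every $\mu\in\mathcal M$ with $\mu(0-)\le s\le\mu(0+)$ is such a limit of members of $\mathcal M_s$. We refer to these two facts as *approximation*.

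**Proof of Theorem 4.1.** We have $L(a)=\sup_{t\ge0}\{W_1(t)-M(t)-at\}$, where $W_1$ is a Brownian motion and $M$ is convex with $M(0)=0$. By time inversion, for $y>0$,
$$\{L(a)>y\}=\Big\{\sup_{r>0}Z(r)>a\Big\},\qquad Z(r)=\tilde W(r)-yr-rM(1/r),$$
where $\tilde W(r)=rW_1(1/r)$ is a Brownian motion.

Convexity makes $rM(1/r)$ nonincreasing, and $Z(0+)=\mu(-\infty)<a$. So after $Z$ first hits $a$, it gains more than a further $h$ with probability at least $e^{-2hy}$. With $b=a+h\in J$, this and its reflection give
$$P(L(b)>y)\ge e^{-2hy}P(L(a)>y),\qquad P(R(a)\ge y)\ge e^{-2hy}P(R(b)\ge y).$$

Let $\Gamma(a)=P(U>a)=P(L(a)>R(a))$. Using independence and $1-e^{-z}\le z$, we obtain
$$\begin{aligned}\Gamma(a)-\Gamma(b)&=\{P(L(a)>R(a))-P(L(b)>R(a))\}+\{P(R(b)\ge L(b))-P(R(a)\ge L(b))\}\\&\le2h\,E[R(a);L(a)>R(a)]+2h\,E[L(b);R(b)\ge L(b)].\end{aligned}$$
For $b<s$, $R(b)$ is dominated by an exponential variable. So $\Gamma$ is locally Lipschitz on $(\mu(-\infty),s)$. Since $P(L(a)=R(a))=P(U=a)=0$, dominated convergence gives
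$$-\Gamma'(a)\le2E\min\{L(a),R(a)\}\quad\text{a.e.}\tag{6.2}$$

Next, $at-X(t)$ has drift at most $-(s-a)$ for $t>0$. The strong Markov property gives
$$P(R(a)\ge y+h)\le e^{-2(s-a)h}P(R(a)\ge y).$$
Summing over a fine grid of $[0,y]$ yields $P(R(a)<y)\ge2(s-a)E\min\{R(a),y\}$. Put $y=L(a)$ and take expectations:
$$\Gamma(a)\ge2(s-a)E\min\{L(a),R(a)\}.\tag{6.3}$$
Together, (6.2) and (6.3) give $-(s-a)\Gamma'(a)\le\Gamma(a)$, which is the claim.

If $\mu=m$ on the left and $\mu=s$ on the right, then $L(a)$ and $R(a)$ are exponential with rates $2(a-m)$ and $2(s-a)$. Hence $\Gamma(a)=(s-a)/(s-m)$. □

**Proof of Theorem 4.2.** Write $c=c_\alpha$, and take $s\ge0$ by reflection. If $s\le c$, the jump from $-c$ to $c$ has power zero, and approximation gives $\beta_W(s)=0$.

If $s>c$ and $\mu\in\mathcal M_s$, Theorem 4.1 gives
$$P_\mu(|U|>c)=1-\Gamma(-c)+\Gamma(c)\ge1-\frac{2c}{s+c}\Gamma(-c)>\frac{s-c}{s+c}.$$
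The last inequality is strict because $R(-c)$ is unbounded and independent of the finite variable $L(-c)$. The jump from $-c$ to $s$ has power $(s-c)/(s+c)$, so approximation shows that this is the infimum. The last assertion of the theorem follows. □

For Theorem 3.1 we flatten the null drift far to the right of the origin. Let $X^*(t)=X(t)-(t-K)_+^2$, and mark its functionals with a star. Under $P_0$ its drift is $\min(2t,2K)$.

**Lemma 6.3** *On the event $E_K=\{X^*(t)>0\text{ for all }t\ge K\}$ we have $\mathbb D^*\le\mathbb D$ and $\mathbb T^*\le\mathbb T$. Moreover $P_0(E_K^c)\le e^{-K^3/2}$.*

**Proof.** We have $L^*=L$ and $R^*\ge R$, so $\delta=U-U^*\ge0$. On $E_K$, $R^*(a)=R(a)$ for $a\le0$. Hence if $U^*<0$ the starred and unstarred statistics coincide.

Let $U^*\ge0$. Then $\mathbb D^*\le\mathbb D$ by Lemma 6.1. Put $y=R(U)=L(U)$ and $y^*=R^*(U^*)=L(U^*)\ge y$. We claim that
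$$R^*(a-\delta)-y^*\le R(a)-y\qquad(a\le U).\tag{6.4}$$
With $\chi(t)=(t-K)_+^2-\delta t$, we have $R^*(a-\delta)=\sup_{t\ge0}\{at-X(t)+\chi(t)\}$. Let $t_1$ attain this supremum, and let $t_2$ attain $R(U)$.

If $\chi(t_1)\le y^*-y$, then (6.4) is immediate. Otherwise $t_1>t_2$, because $\chi$ is convex and both $\chi(0)$ and $\chi(t_2)$ are at most $y^*-y$. In that case
$$R^*(a-\delta)-y^*\le-(U-a)t_1\le-(U-a)t_2\le R(a)-y.$$
This proves (6.4). Using it and $R^*(0)\ge R(0)$ in Lemma 6.1, we obtain
$$\tfrac12(\mathbb T-\mathbb T^*)\ge\int_{U^*}^U\{L(a)-y\}\,da+\int_0^\delta\{R(a)-R(0)\}\,da\ge0.$$

Finally, under $P_0$ we have $X^*(t)\ge W(t)+Kt$ for $t\ge K$. Time inversion and the reflection principle give $P_0(E_K^c)\le2\Phi(-K^{3/2})\le e^{-K^3/2}$. □

**Proof of Theorem 3.1.** Let $x>0$ be the critical value of $S$, and put $A_K=\{S^*<x<S\}$. By Lemma 6.3,
$$P_0(S^*>x)\le\alpha-P_0(A_K)+e^{-K^3/2}.\tag{6.5}$$
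We show that $P_0(A_K)$ is eventually larger than the last term.

*Step 1: a change of drift.* Let
$$\nu(t)=\min(2t,-1)\ \ (t<0),\qquad\nu(t)=4/3\ \ (0\le t\le4/3),\qquad\nu(t)=2t\ \ (t>4/3),$$
and $\nu_K(t)=K\nu(t/K)$. Then
$$\|\nu_K-2t\|^2=K^3\Big(\frac16+\frac{64}{81}\Big)=\frac{155}{162}K^3.$$
Since $155/162<1$, (6.1) shows that it suffices to prove $\liminf_KP_{\nu_K}(A_K)>0$.

*Step 2: a limit.* Put $N=K^3$ and scale with $\lambda=1/K$. Then $X$ and $X^*$ become
$$Y_N(t)=W(t)+\int_0^t\nu(y/N)\,dy,\qquad Y_N^*(t)=Y_N(t)-N(t/N-1)_+^2.$$
The drift of $Y_N$ converges to the jump $j$ from $-1$ to $4/3$. Write $Y$ for the limit path and $L,R,U,D,T$ for its functionals. By Lemma 6.2, $S(Y_N)\to S(Y)$.

For $t\ge0$ one checks that $Y_N^*(t)\ge W(t)+5t/4$, with equality at $t=4N/3$. Also $Y_N^*=Y$ on $[0,N]$. Therefore $R_N^*(a)\to R(a)$ for $a<5/4$, and $R_N^*(a)\to\infty$ for $a>5/4$.

On $\{U>5/4\}$ it follows that $U_N^*\to5/4$. Since $0\le R_N^*\le L_N(0)$ on $[0,U_N^*]$, bounded convergence gives $\mathbb D(Y_N^*)\to D(5/4)$ and $\mathbb T(Y_N^*)\to T(5/4)$. Let $V$ be $D$ or $T$, according to the choice of $S$. By Fatou's lemma, it remains to show that
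$$P_j\{U>5/4,\ V(5/4)<x<V(U)\}>0.\tag{6.6}$$

*Step 3: positivity.* Let $y_\lambda$ be the deterministic path through the origin whose slope is $1.3$ on $[-\lambda,\lambda]$ and $j$ elsewhere. For this path $L(a)=\lambda(1.3-a)_+$ and $R(a)=\lambda(a-1.3)_+$ on $(-1,4/3)$. So $U=1.3$, and for $0\le v\le1.3$,
$$D(v)=\lambda v(2.6-v),\qquad T(v)=\lambda v^2.$$
Choose $\lambda$ so that $V(5/4)<x<V(1.3)$.

If $|Y(t)-y_\lambda(t)|\le\epsilon(1+|t|)$ for all $t$, with $\epsilon$ small, then the functions $L,R$ of the two paths are uniformly close on $[0,1.32]$. The strict inequalities therefore persist. This event has positive probability, by the Cameron–Martin theorem and $P(|W(t)|\le\epsilon(1+|t|)\ \forall t)>0$. This proves (6.6).

*Step 4: return to $\mathcal M_s$.* By (6.5), for large $K$ both powers at $\min(2t,2K)$ are below $\alpha$. Let $\mu_k=\min(2t,2K)-1/k$ on $[-k,k]$, let $\mu_k=2t$ for $|t|\ge k+1$, and interpolate linearly. Then $\mu_k\in\mathcal M_{-1/k}$ and $\mu_k\le2t$. For large $k$ both powers remain below $\alpha$.

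The reflection of $\mu_k$ is realized with $F_n\ge F$. A rescaling of $\mu_k$ or of its reflection takes any prescribed value $s\neq0$ at the origin, and approximation completes (i).

For (ii), take $s>0$ and $\mu\in\mathcal M$. After a reflection, $\mu(0+)\ge0$. The continuous drifts $k\int_t^{t+1/k}\mu+1/k$ are positive at $0$ and converge to $\mu$ almost everywhere. Each can be rescaled to equal $s$ at $0$ and then approximated from $\mathcal M_s$. So the infima over $\mathcal M_s$ and $\mathcal M$ agree. They are positive by Theorem 3.2, proved independently below, and monotonicity in $x$. □

For the lower bounds in Theorem 3.2 we move an arbitrary drift, at small cost, to one that forces rejection. Related variational problems underlie the law of the iterated logarithm of Dümbgen, Wellner and Wolff (2016).

Let $\nu$ differ from a member of $\mathcal M$ by a bounded function with compact support. We say that $\nu$ has *type $\mathbb D$* or *type $\mathbb T$* if it, or its reflection, satisfies the corresponding condition for some $u,l>0$ and $r\ge0$:

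- **Type $\mathbb D$:** $u^2l\le1$, $\ \nu\ge u$ on $(0,\infty)$, and $2u\int_{-l}^0\nu-u^2l\ge1$.
- **Type $\mathbb T$:** $u^2(l+r)=1$, $\ \nu\ge1/(ul)$ on $(-l,0)$, $\ \nu=0$ on $(0,r)$, and $\nu\ge u$ on $(r,\infty)$.

**Lemma 6.4** *For each $\delta\in(0,1)$ there is an $x_0$ such that $P_{\sqrt x\,\nu}(S>(1-\delta)^3x)\ge1/2$ for all $x\ge x_0$ and all $\nu$ of type $S$.*

**Proof.** Reflect and scale so that the displayed condition holds with $u=1$, and put $r=0$ for type $\mathbb D$. Work with the path $X/\sqrt x=\epsilon W+\int\nu$, where $\epsilon=x^{-1/2}$. Its statistic is $S/x$. Let $v=1-\delta$ and
$$\eta=\sup_{t\ge-1}\{\epsilon|W(t)|-\delta(t-1)_+\}.$$
This variable does not involve $\nu$, and it tends to $0$ as $\epsilon\to0$. For $0\le a\le v$,
$$|R(a)-ar|\le\eta,\qquad L(a)\ge\int_{-l}^0\nu-al-\eta.$$

For type $\mathbb D$ this gives $\mathbb D\ge D(v)\ge v-4\eta$.

For type $\mathbb T$ it gives $L(v)-R(v)\ge\delta-2\eta$, so $U>v$ once $\eta<\delta/2$. Let $-t_1$ attain $L(v)$. Comparison with the point $-l$ shows that $t_1\ge l-2\eta/\delta$. Since $L(a)-L(v)\ge(v-a)t_1$,
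$$\mathbb T\ge T(v)\ge v^2(t_1+r)-4\eta\ge v^2-4\eta-2\eta/\delta.\qquad\square$$

**Lemma 6.5** *Every $\mu\in\mathcal M$ is within squared distance $3$ of a drift of type $\mathbb D$, and within squared distance $4$ of a drift of type $\mathbb T$.*

**Proof.** Given $l_*>0$, there is a $w>0$ such that $\mu\le w$ to the left of $l_*/w^2$ and $\mu\ge w$ to its right. Indeed, the increasing function $\mu(t)-\sqrt{l_*/t}$ changes sign on $(0,\infty)$. Likewise $\mu$ crosses some level $-v<0$ at $-l_*/v^2$. By reflection assume $w\le v$.

For each type we build a drift in the displayed orientation and one in the reflected orientation. Their squared distances from $\mu$ are called $C_+$ and $C_-$.

*Type $\mathbb D$.* Take $l_*=1/3$, and put
$$l=\frac1{3v^2}\le r=\frac1{3w^2},\qquad\rho=\frac wv,\qquad k=1+\rho.$$
On $(-l,r)$ we have $-v\le\mu\le w$. Write the means of $\mu$ over $(-l,0)$ and $(0,r)$ as $-v+p(v+w)$ and $w-q(v+w)$, with $p,q\in[0,1]$.

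For the first drift, raise $\mu$ to $w$ on $(0,r)$. On $(-l,0)$ add the constant that gives equality in the type condition with $u=w$. Then
$$3C_+\le z^2+\frac{qk^2}{\rho^2},\qquad z=\frac{3+\rho^2}{2\rho}+1-pk\ge1.$$
For the second, lower $\mu$ to $-v$ on $(-l,0)$. On $(0,l)$ subtract the constant that gives equality with $u=v$. The mean of $\mu$ over $(0,l)$ is at most its mean over $(0,r)$, so
$$3C_-\le(2+\rho-qk)^2+pk^2.$$

If $\rho\le1/2$, the right side is at most $8.5$. Suppose that $\rho>1/2$ and $C_->3$. Then
$$pk^2>(1-\rho)(5+\rho)+qk(3+\rho),$$
and so $pk\ge3(1-\rho)+3q$. Hence
$$z\le3-3q+\frac{(7\rho-3)(\rho-1)}{2\rho}\le3-3q.$$
Thus $9-z^2=(3-z)(3+z)\ge12q\ge qk^2/\rho^2$, and $C_+\le3$.

*Type $\mathbb T$.* Take $l_*=1$ and scale so that $w=1$. The function $m(t)=-\mu(-t)$, $t>0$, is nondecreasing, with $m\ge-1$ and $m(1+)\ge1$. So we can choose $l\in[0,1]$ and $\lambda\in[1,5/4]$, with $l=1$ or $\lambda=5/4$, such that $m\le\lambda$ on $(0,l)$ and $m\ge\lambda$ on $(l,\infty)$. Put
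$$k=1+\lambda,\qquad y=\frac{(\lambda-m)_+}k,\qquad p=\int_0^\infty y,\qquad p_0=1-\frac4{k^2},\qquad Q=\int_0^1(1-\mu),\qquad s=\mu(0+).$$
The function $y$ is nonincreasing, vanishes beyond $l$, and satisfies $0\le y\le(\lambda+s)_+/k\le1$. We shall use
$$4-\frac{k^2}{\lambda^2}=\frac{(\lambda-1)(3\lambda+1)}{\lambda^2}\ge\frac72p_0.\tag{6.7}$$
This inequality reduces to $\lambda^3+7\lambda^2-10\lambda-2\le0$, which holds on $[1,5/4]$.

Take the reflected drift with parameters $u=\lambda$, $r=\tau$ and left length $l'=\lambda^{-2}-\tau$. With $H=1/(\lambda l')$, its cost is
$$C_-(\tau)=\int_0^\tau m^2+k^2\int_\tau^\infty y^2+\int_0^{l'}(H+\mu)_+^2.$$
In particular $C_-(0)\le k^2/\lambda^2+k^2\int y^2$. By (6.7) this is at most $4$ if $l\le p_0/2$. It is also at most $4$ if $s<-1$, since then $ky\le\lambda-1$. So assume $l>p_0/2$ and $s\ge-1$.

The drift with parameters $u=1$, $l$ and $r=1-l$ costs
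$$C_+=\int_0^l(1/l+m)^2+\int_0^{1-l}\mu^2+\int_{1-l}^1(1-\mu)^2.$$
Bound the first integrand by its chord over $m\in[-1,\lambda]$. This gives
$$C_+\le l(1/l+\lambda)^2+1-l-pk(2/l+\lambda-1)+(1-s)Q.$$
Consider the right side with $p=p_0$ and the last term omitted. It equals $4$ if $l=1$. If $\lambda=5/4$, it equals
$$\frac1{18l}+\frac{9l}{16}+\frac{487}{144}.$$
By convexity this is at most $4$ for $1/10\le l\le1$, and here $p_0/2=17/162>1/10$. Since $k(2/l+\lambda-1)\ge k^2$, either $C_+\le4$ or
$$p\le p_0+(1-s)Q/k^2.\tag{6.8}$$

Assume (6.8) and take $\tau=p_0/2<l$. Let $z=y(p_0+)$. Because $y$ is nonincreasing and at most one,
$$\int y^2\le\int_0^{p_0}y-z\int_0^{p_0}(1-y)+z\int_{p_0}^\infty y\le2\int_0^\tau y+z(p-p_0).$$
(This is the argument for Steffensen's inequality.) By (6.8), $k^2z(p-p_0)\le(\lambda+s)(1-s)Q/k\le kQ/4$. So the first two terms of $C_-(\tau)$ add up to
$$\lambda^2\tau-2\lambda k\int_0^\tau y+k^2\int y^2\le\lambda^2\tau+kp_0+kQ/4.$$

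For the third term, $|\mu|\le1$ on $(0,1)$ gives $(H+\mu)^2\le(H+1)^2-2H(1-\mu)$. Also $\int_0^{l'}(1-\mu)\ge l'Q$. So the third term is at most
$$\frac{k^2}{\lambda^2}+\frac{\lambda^2\tau}{1-\lambda^2\tau}-\tau-\frac{2Q}\lambda.$$
As $k/4\le2/\lambda$, we arrive at
$$C_-(\tau)\le\frac{k^2}{\lambda^2}+p_0\Big\{k+\frac{\lambda^2-1}2+\frac{\lambda^2}{2-\lambda^2p_0}\Big\}.$$
The expression in braces increases with $\lambda$ and is below $3.47$ at $\lambda=5/4$. By (6.7), $C_-(\tau)\le4$. □

**Proof of Theorem 3.2.** Let $C=3$ for $\mathbb D$ and $C=4$ for $\mathbb T$. Lemmas 6.4 and 6.5 with (6.1) give, for $x\ge x_0(\delta)$ and every $\mu\in\mathcal M$,
$$P_{\sqrt x\,\mu}(S>(1-\delta)^3x)\ge\Phi(-\sqrt{Cx}).$$
Since $\sqrt x\,\mathcal M=\mathcal M$ and $\delta$ is arbitrary, the lower bounds follow.

For the upper bounds take $\mu=\operatorname{sign}$, so that $|U|<1$. By reflection it suffices to treat $U\ge0$.

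We use the description of the concave majorant of Brownian motion on $[0,\infty)$ due to Groeneboom (1983). The slopes and lengths $(b_i,\ell_i)$ of its faces form a Poisson process on $(0,\infty)^2$ with intensity $(2\pi\ell)^{-1/2}e^{-b^2\ell/2}\,db\,d\ell$. With $y_i=(b_i-1)_+$, we have $L(a)=\sum_i\ell_i(y_i-a)_+$ for $a\ge0$. Therefore
$$\mathbb D\le2\int_0^1L=\sum_i\ell_iq_D(y_i),\qquad q_D(y)=y^2-(y-1)_+^2.$$
Convexity of $R$ gives $2\int_0^U\{R-R(0)\}\le UR(U)=UL(U)$, and so
$$\mathbb T\le2\int_0^UL-UL(U)=\sum_i\ell_iy_i\min(y_i,U)\le\sum_i\ell_iq_T(y_i),\qquad q_T(y)=y\min(y,1).$$

By Campbell's formula, for either function $q$,
$$\log E\exp\Big\{\theta\sum_i\ell_iq(y_i)\Big\}=\int_0^\infty\Big[\{(1+y)^2-2\theta q(y)\}^{-1/2}-(1+y)^{-1}\Big]dy.$$
We have $3q_D(y)\le(1+y)^2$ and $4q_T(y)\le(1+y)^2$, and both functions are $O(y)$ at infinity. So the integral is finite for $\theta<3/2$ and for $\theta<2$ respectively. Markov's inequality finishes the proof. □

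**Proof of Corollary 3.1.** Let $l=16^{-1/3}$ and $u=4l$. Raising $2t$ to $\max(2t,u)$ on $(-l,\infty)$ produces a drift of type $\mathbb T$, at squared distance $(u+2l)^3/6=9/4$.

Apply Lemma 6.4 and (6.1), and note that $\sqrt x\cdot2t$ is a rescaling of $2t$. This gives $P_0(\mathbb T>x)\ge e^{-(9/8+o(1))x}$. The same bound holds for $\mathbb D$, since $\mathbb D\ge\mathbb T$ (Banerjee and Wellner (2005), Proposition 3.1). Hence both $d_\alpha$ and $t_\alpha$ are at least $(8/9-o(1))\log(1/\alpha)$. Now apply Theorems 3.1(ii) and 3.2. □
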